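# A Short Proof that the Censored Newsvendor Orders at Least the Myopic Quantity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Puterman (1998) proved that a two-period Bayesian newsvendor who cannot observe lost sales orders at least the myopic quantity in the first period and orders myopically in the second. We prove the inequality in three sentences, by holding the second order fixed as a function of demand and raising the first. The argument uses no posterior, value function, derivative or comparison of experiments. It applies to every optimal policy in the model with linear costs and no carryover of stock, for any joint distribution of non-negative demands with finite means. If several orders are myopically optimal, the lower bound is the smallest of them. The same exchange works for any finite horizon.

Key words: Inventory, newsvendor, censored demand, lost sales, myopic policy, exchange argument

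A retailer who sells out does not learn how much more could have been sold. The stock level therefore determines both today's cost and tomorrow's data. For perishable goods this leads to the *stock more* result: the optimal order is at least the order that minimizes the current period's expected cost.

Harpaz, Lee and Winkler (1982) gave an early form of this result, and Lariviere and Porteus (1999) obtained it in a conjugate model. Ding and Puterman (1998, Theorem A) proved it for two periods and continuous parametric demand. They assumed a monotone likelihood ratio and a differentiable value function, ordered the posteriors stochastically, and computed the derivative of the continuation cost. Ding, Puterman and Bisi (2002) stated the result for any finite horizon. Lu, Song and Zhu (2005, 2008) revisited that argument and supplied a correct proof through an explicit first-order condition. Bensoussan, Çakanyıldırım and Sethi (2007, 2009) used unnormalized probabilities to simplify the dynamic program, the earlier paper treating Markovian demand.

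The shortest route we know of compares information. Sales from a small stock can be computed from sales from a large one, so the large stock is the more informative experiment in the sense of Blackwell (1953). Blackwell's theorem, or concavity of the value function and Jensen's inequality, then orders the continuation costs. We recall arguments of this kind from Chen and Plambeck (2008), Chen (2010) and Jain, Rudi and Wang (2015), and regard them as the closest earlier work. Our account of the papers other than Ding and Puterman (1998) rests on abstracts and recollection, not on their full texts.

The principle that more stock gives more information belongs to that literature. Our contribution is a proof that needs no comparison of continuation costs. We write the second order as a function of first-period *demand*, instead of sales or beliefs. Censoring then says only that this function is constant above the first order. Raising the first order relaxes that constraint and leaves the second-period cost unchanged.

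Sections 1 and 2 state the model and recall the one-period solution. Section 3 proves the theorem and its finite-horizon version. Section 4 interprets the argument, Section 5 gives examples, and Section 6 concludes. No result from the papers above is used in the proofs.

## 1 Two Newsvendor Problems

### 1.1 The One-Period Problem

The unit ordering cost is $c$, the salvage value is $h$ and the shortage penalty is $p$, with $h<c<p$. Ordering $y\ge0$ when demand is $x\ge0$ costs

$$r(x,y)=cx+(c-h)(y-x)^+ +(p-c)(x-y)^+ . \tag{1}$$

If demand has distribution function $M$ and finite mean, the expected cost is $R(y)=\int r(x,y)\,dM(x)$.

### 1.2 The Two-Period Problem with Unobservable Lost Sales

The demands $X_1,X_2$ are non-negative with finite means and any joint distribution. In the Bayesian model of Ding and Puterman, the joint density is

$$\int_\Theta f(x_1|\theta)f(x_2|\theta)\pi_1(\theta)\,d\theta .$$

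Finite means are implicit there, since a positive shortage penalty otherwise makes every expected cost infinite.

The newsvendor orders $y$, observes the sales $S_1=\min(X_1,y)$, salvages what is left, and orders again. Let $g(x)$ denote the second order when first-period demand is $x$. A function of $x$ depends only on $\min(x,y)$ exactly when it is constant on $[y,\infty)$.

**Policies:** A policy is therefore a pair $(y,g)$, where $y\ge0$ and $g:[0,\infty)\to[0,\infty)$ is a Borel function that is *constant on* $[y,\infty)$.

**Costs:** Its expected total cost is

$$C(y,g)=R_1(y)+Q(g),\qquad R_1(y)=E\,r(X_1,y),\qquad Q(g)=E\,r(X_2,g(X_1)). \tag{2}$$

A policy is *optimal* if it minimizes $C$. Since $r(x,y)\ge cx$ and ordering nothing has finite cost, an optimal policy has finite cost in each period.

## 2 Myopic Policies for the Two Problems

### 2.1 The One-Period Problem

Let $k=(p-c)/(p-h)$ and $M^{-1}(k)=\min\{t\ge0:M(t)\ge k\}$. From (1) and Fubini's theorem,

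$$R(z)-R(y)=(p-h)\int_y^z[M(t)-k]\,dt .$$

The integrand is negative below $M^{-1}(k)$ and non-negative above it. This gives the textbook solution:

$$M^{-1}(k)\text{ is the smallest minimizer of }R. \tag{3}$$

The minimizer is unique when $M$ is strictly increasing. Ding and Puterman treat it as unique throughout.

### 2.2 The Two-Period Problem with Unobservable Lost Sales

The myopic, or *Bayesian newsvendor* (BN), orders apply (3) to the current demand distribution. Thus $y_1^{BN}=M_1^{-1}(k)$, where $M_1$ is the distribution function of $X_1$.

Given a first order $y$, let $M_2(\cdot|s)$ be the conditional distribution function of $X_2$ given $S_1=s$. Let $R_2(\cdot|s)$ be the corresponding expected cost, and $y_2^{BN}$ the smallest minimizer of $R_2(\cdot|S_1)$. It is a Borel function of $S_1$, because $y_2^{BN}\le t$ exactly when $M_2(t|S_1)\ge k$. It is therefore a feasible second order.

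Every policy $(y,g)$ has $g(X_1)=g(S_1)$, so conditioning on $S_1$ gives

$$Q(g)=E\,R_2(g(S_1)\,|\,S_1)\ \ge\ E\,R_2(y_2^{BN}\,|\,S_1)\equiv I(y). \tag{4}$$

Equality holds exactly when $g(S_1)$ minimizes $R_2(\cdot|S_1)$ almost surely.

In particular, $\min_g C(y,g)=R_1(y)+I(y)$. Splitting the expectation $I(y)$ over $\{X_1<y\}$ and $\{X_1\ge y\}$ shows that this is the function $J(y)$ in equation (23) of Ding and Puterman. Their optimal orders $y_1^*\in\arg\min J$ are thus exactly the first orders of our optimal policies.

## 3 The Main Result

### 3.1 Two Periods

**Theorem A.** *Let $X_1,X_2$ be non-negative with finite means. Under every optimal policy,*

$$y_1^*\ge y_1^{BN},$$

*and the second order $y_2^*$ almost surely minimizes $R_2(\cdot|S_1)$. In particular, $y_2^*=y_2^{BN}$ almost surely when that minimizer is unique.*

**Proof.** Let $(y,g)$ be optimal and suppose $y<y_1^{BN}$. Since $g$ is constant on $[y,\infty)$, it is constant on $[y_1^{BN},\infty)$, so $(y_1^{BN},g)$ is also a policy. By (2) and (3),

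$$C(y_1^{BN},g)=R_1(y_1^{BN})+Q(g)<R_1(y)+Q(g)=C(y,g),$$

a contradiction.

The assertion about $y_2^*$ is the equality case of (4). ∎

This contains Theorem A of Ding and Puterman, without its hypotheses of continuous demand, likelihood ratio ordering and differentiability.

### 3.2 Any Finite Horizon

The theorem is now proved. We add the $N$-period version to show that the simplification also covers the horizon treated in later work.

A policy is now a sequence of non-negative random variables $Y_1,\dots,Y_N$ in which $Y_1$ is constant and each $Y_n$ is a Borel function of the history

$$H_n=(S_1,\dots,S_{n-1}),\qquad S_j=\min(X_j,Y_j).$$

Past orders can be computed from past sales, so $H_n$ is all that the newsvendor knows. The cost is $\sum_n E\,r(X_n,Y_n)$. As in Section 2.2, let $R_n(\cdot|H_n)$ be the conditional expected cost in period $n$, and let $y_n^{BN}$ be its smallest minimizer.

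**Theorem B.** *Let $X_1,\dots,X_N$ be non-negative with finite means and any joint distribution. Under every optimal policy, almost surely, $Y_n\ge y_n^{BN}$ for all $n$ and $Y_N$ minimizes $R_N(\cdot|H_N)$.*

**Proof.** Fix $n$. Replace $Y_n$ by $Y_n'=\max(Y_n,y_n^{BN})$, which is also a function of $H_n$, and keep the other orders as the same random variables. The only sales figure that changes is $S_n$, which becomes $S_n'=\min(X_n,Y_n')$. The old figure can be recovered from $H_n$ and $S_n'$, because

$$S_n=\min(S_n',Y_n).$$

Each later order is therefore a Borel function of the new history, and the new sequence is a policy.

The optimal policy has finite cost in each period, and the change in total cost is

$$E\,[R_n(Y_n'|H_n)-R_n(Y_n|H_n)].$$

By (3), the bracket is negative on $\{Y_n<y_n^{BN}\}$ and zero elsewhere. Optimality forces this event to have probability zero. The assertion about $Y_N$ follows as in (4), with $H_N$ in place of $S_1$. ∎

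## 4 The Effect of Censoring on the First Order

### 4.1 A One-Sided Constraint

Backward induction fixes the first order and optimizes the second. The proof of Theorem A fixes the second-period rule and optimizes the first order. What remains is an ordinary newsvendor problem with one constraint: the stock must be large enough to reveal the demand values that the rule distinguishes. A lower bound on the order can push the solution up, but never down.

The formula for $r$ enters the first inequality only through (3). That inequality therefore holds for any finite first-period expected cost with a smallest minimizer, convex or not.

### 4.2 The Value of Information

The main analytic step of Ding and Puterman is their inequality (25), $I'(y)\le0$. It too follows at once. By (4),

$$I(y)=\min\{Q(g): g\text{ is constant on }[y,\infty)\}.$$

The objective does not involve $y$, and the feasible set grows with $y$. Hence $I$ is non-increasing, whether or not it is differentiable.

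Their policy-dependent penalty equals $p-I'(y)/[1-M_1(y)]$, so it is at least $p$ wherever it is defined. In the earlier arguments described in the introduction, monotonicity of the continuation cost is the step to be proved first. Here it is a by-product, and Theorem A does not use it.

## 5 Examples

Both examples lie outside the parametric model and can be solved by hand. Take $c=1$, $h=0$ and $p=2$, so that $r(x,y)=x+|x-y|$. We omit the mean demands from the costs, since no policy affects them. Let $X_1$ be uniform on $[0,1]$. Orders above 1 bring no benefit, and on $[0,1]$ we have $R_1(y)=y^2-y+\tfrac12$, so $y_1^{BN}=\tfrac12$.

**Example 1.** Let $X_2=X_1$. The best second order is $x$ after observing demand $x<y$, and $(1+y)/2$ after a stockout. Hence $I(y)=(1-y)^2/4$, and minimizing $R_1+I$ gives $y_1^*=\tfrac35$. The inequality in Theorem A can thus be strict.

**Example 2.** Let $X_2=1-X_1$. The best second order is $1-x$ after observing demand $x<y$, and $(1-y)/2$ after a stockout. Again $I(y)=(1-y)^2/4$ and $y_1^*=\tfrac35$.

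Here a stockout at $y<1$ leads to a *smaller* second order than an exact observation of $y$ would. The ordering established in Propositions 1 and 2 of Ding and Puterman is reversed, yet the conclusion of the theorem holds.

## 6 Conclusion

An order below the myopic level can be raised to that level at a strict saving, while every other order stays the same on every demand path. That exchange is the whole proof. Three limits should be noted:

i) Like the original theorem, ours describes optimal policies and does not assert that one exists.

ii) We give no general condition for the inequality to be strict.

iii) The absence of carryover is essential, since leftover units would otherwise change later costs. Chen and Plambeck (2008) show that the inequality can reverse for non-perishable goods.
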